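# Equivariance Improves Approximation Rates: Sharp Bounds for Networks with Repeated Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks need on the order of $\epsilon^{-D/2s}$ parameters to approximate $s$-smooth group invariant functions, where $D$ is the dimension of the quotient space. Siegel, Hordan, Lawrence, Syed and Dym proved that several equivariant models attain this exponent, and asked whether any gap between equivariant and non-equivariant models can be established. We show that there is a gap in the exponent for every infinite compact group of orthogonal matrices. For equivariant networks built from pointwise ReLU layers and global max pooling over the group, we determine the optimal size up to constants, for every smoothness and as a function of the number of pooling operations. For point clouds with rigid motion and permutation symmetry, the optimal size is $\epsilon^{-D/3s}$. The upper bound also holds with average pooling. For permutations alone the exponent cannot change, but the constant does: deep Sumformers and Transformers on $n$ points need a factor of order $\sqrt{\log n}$ fewer parameters than any ReLU network or Deep Sets model.

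**Keywords:** Group Equivariant Learning, Approximation Rates, Group Pooling, Bit Extraction, Sumformers.

## 1 Introduction

The approximation power of deep ReLU networks on classical smoothness spaces is well understood. Uniform accuracy $\epsilon$ on the unit ball of $C^s([0,1]^N)$ requires on the order of $\epsilon^{-N/2s}$ parameters, and this many suffice (Yarotsky, 2018; Yarotsky and Zhevnerchuk, 2020; Siegel, 2023). The factor two in the exponent reflects the fact that a network with $P$ parameters can store and retrieve about $P^2$ bits.

Many target functions are invariant under a group $G$, and equivariant architectures build this symmetry into the model. Siegel et al. (2026) asked whether doing so buys more accuracy per parameter. For Hölder functions with $s\le1$, they showed that ordinary ReLU networks (MLPs) already exploit rotation invariance: the dimension $N$ is replaced by the dimension $D$ of the quotient. They obtained the corresponding exponent $D/2s$ for Deep Sets, Sumformers, Transformers, frame averaging and bi-Lipschitz models. They left open whether some equivariant methods have provably different rates, and whether an analysis of the constants separates models with equal rates.

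We answer both questions affirmatively. Their constructions pool once, in order to obtain the required symmetry. Pooling repeatedly turns out to increase approximation power.

### 1.1 Main Results

**First setting: continuous groups.** We study a basic form of group convolutional network. The input $x$ is lifted to the function $g\mapsto g^{-1}x$ on $G$. The network then applies pointwise ReLU layers and global pooling over $G$.

Let $D_0<D$ be the dimension of the subspace of points with finite orbits. Theorem 3 shows that with at most $k$ max pooling operations, the optimal number of parameters has order
$$
\frac{\epsilon^{-D/2s}}{\sqrt k}+\epsilon^{-D/3s}+\epsilon^{-D_0/2s}.
$$
A bounded number of poolings therefore gives the MLP rate, and unrestricted pooling gives a strictly smaller exponent. For centered point clouds under rotations, $D_0=0$.

The mechanism is simple. A pointwise subnetwork is evaluated along a whole orbit, so it tabulates its own values on an interval. One pooling operation retrieves any of these values. Thus a subnetwork of size $P$ can be used $P$ times in succession at total cost $O(P)$, which raises the storage capacity from $P^2$ to $P^3$ bits.

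**Second setting: permutations.** For a finite group, an equivariant network can be written as an MLP that is larger by a constant factor. Theorem 9 therefore compares constants, on the permutation invariant Hölder class of Siegel et al. It identifies a quantity $\Lambda(\epsilon)$ which is, up to absolute constants, the optimal size of both MLPs and Deep Sets. Deep Sumformers, and hence Transformers, need only $O(\Lambda(\epsilon)/\sqrt{\log n})$ parameters.

| Symmetry | Necessary for MLPs | Optimal with repeated pooling |
|---|---|---|
| Compact $G$ with $D_0=0$ (Theorem 3) | $\epsilon^{-D/2s}$ | $\epsilon^{-D/3s}$ |
| $E(d)\times S_n$ (Corollary 4) | $\epsilon^{-(nd-\dim E(d))/2s}$ | $\epsilon^{-(nd-\dim E(d))/3s}$ |
| $G$ sampled at mesh $\omega$ (Proposition 8) | $\epsilon^{-D/2s}$ | $\epsilon^{-D/2s}/\sqrt{\log(1/\omega)}$ |
| $S_n$ (Theorem 9) | $\Lambda(\epsilon)$ | $\Lambda(\epsilon)/\sqrt{\log n}$, with weights at most $2n$ |

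*Table 1: Number of parameters for uniform accuracy $\epsilon$, up to constant factors.*

**Discussion and Future Work.** Like the rates they improve, our results count real parameters and use weights of high precision. The first setting also uses large weights, and treats pooling over $G$ as exact. Proposition 8 quantifies this idealization. Polynomially many samples of $G$ already give an unbounded gain, while a smaller exponent requires exponentially many. The savings are in parameters, not in arithmetic operations.

Two lower bounds remain open. We do not know whether average pooling can do even better than Theorem 3, or whether Sumformers with unbounded weights can gain more than $\sqrt{\log n}$. Neither question affects the separations from MLPs.

### 1.2 Related Work

**Rates for invariant models.** The closest work is Siegel et al. (2026), whose median of shifted grids we also use. Nagler and Langer (2026) treat higher smoothness for MLPs on sets of low Minkowski dimension. Bhattacharyya (2026) bounds the additional parameters needed to impose permutation invariance, whereas we prove a saving. Zweig and Bruna (2022) separate Deep Sets from pairwise models in width, for analytic activations and a specially constructed target.

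**Capacity of group convolutional networks.** Petersen and Sepliarskaia (2022) show that suitable kernels on infinite groups give infinite VC dimension. Sepliarskaia, Langer and Schmidt-Hieber (2024) prove VC bounds that grow logarithmically with the resolution of the group. In these works the inputs are arbitrary signals. Here they lie in a fixed finite-dimensional representation, where a comparison of approximation rates with MLPs is possible.

**Bit extraction and reuse of weights.** We use the bit extraction method of Bartlett, Maiorov and Meir (1998) and the counting strategy of Goldberg and Jerrum (1995). Reusing weights over time is known to increase capacity (Koiran and Sontag, 1998) and approximation power (Zhang, Lu and Zhao, 2023). Our networks are feedforward, and their only weight sharing is that imposed by equivariance.

### 1.3 Paper Structure

Section 2 defines the models and reduces approximation to reading tables of bits. Section 3 treats continuous groups, and Section 4 treats permutations. The proof of the reduction is in the appendix.

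## 2 Preliminaries

**Notation.** We write $t_+=\max(t,0)$ and $\operatorname{clip}(t)=\min(t_+,1)$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the group action and the smoothness unless they are called absolute. The accuracy $\epsilon$ is always sufficiently small.

**Regularity.** Let $G$ be a closed subgroup of $O(N)$ and let $s>0$. The class $\mathcal F^s$ consists of the $G$-invariant functions on $\mathbb R^N$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by one, with those of top order having $(s-\lceil s\rceil+1)$-Hölder seminorm at most one. We approximate on a set $K$, which is the unit ball in Section 3 and the unit cube in Section 4. Throughout,
$$\delta=\epsilon^{2/\min(s,1)},$$
so a function in $\mathcal F^s$ varies by $O(\epsilon^2)$ over distances $O(\delta)$.

**Quotient space.** Fix an invariant polynomial map $E:\mathbb R^N\to\mathbb R^m$ that separates orbits, for example a list of generators of the invariant ring. The quotient dimension $D=\dim E(K)$ equals $N$ minus the largest dimension of an orbit. Write $d_G(x,y)=\min_g\|gx-y\|$. We use three standard facts (Bochnak, Coste and Roy, 1998; Yomdin and Comte, 2004).

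- There is a semialgebraic set $S\subset K$ of dimension $D$ that meets each orbit in $K$ once.
- A bounded semialgebraic set of dimension $D$ has covering and packing numbers of order $r^{-D}$ at small scales $r$.
- By the Łojasiewicz inequality, $d_G(x,y)\le C\|E(x)-E(y)\|^{\vartheta}$ on $K\times K$, for some $\vartheta>0$.

Let $G^0$ be the identity component of $G$. Its fixed subspace $V_0$ is $G$-invariant and consists of the points with finite orbits. Put $D_0=\dim V_0$.

**Networks.** An *MLP* is a sequence of units, each applying the ReLU to an affine combination of inputs and earlier units. Its output is another such affine combination. Its *size* $P$ is the number of units plus the number of nonzero weights and biases.

A *$G$-network* is defined in the same way, except that every unit is a function on $G$. The input units are the coordinates of $g^{-1}x$. Each later unit forms an affine combination $h$ of earlier units, with coefficients independent of $g$, and returns one of
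$$
h(g)_+,\qquad \max_{g'\in G}h(g'),\qquad \int_G h(g')\,dg'.
$$
The last two are *pooling units*, and $dg'$ is the Haar probability measure. A unit is *invariant* if it is a pooling unit or has only invariant inputs. The output is an affine combination of invariant units. Replacing $x$ by $g_0x$ translates every unit by $g_0$, so these networks are equivariant and their output is exactly invariant.

The *optimal size* for a class of targets is the least $P$ such that every target has a uniform $\epsilon$-approximation of size at most $P$. The architecture may depend on the target. There are at most $(P+N)^{CP}$ architectures of size at most $P$, with $C$ absolute.

**Small networks.** We call an MLP *small* if its size is bounded by a power of $\log(1/\epsilon)$ and its weights lie in $[-4,4]$. A weight of magnitude $2^p$ can be replaced by $p$ doublings. By standard constructions (Yarotsky, 2017, 2018), small networks can do the following:

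- simulate Boolean circuits of polylogarithmic size, and hence do arithmetic on $O(\log(1/\epsilon))$-bit integers;
- approximate a fixed polynomial on a bounded set to accuracy $\epsilon^C$;
- for bounded $t$ and $h\ge\epsilon^C$, compute $\operatorname{dist}(t,h\mathbb Z)$, and compute the digits of $\lfloor t/h\rfloor$ whenever this distance is at least $\epsilon^C$.

To combine two approximations $v_0,v_1$, we truncate them to $[-1,1]$ and form
$$
v_0+\max\{-2\lambda,\min\{v_1-v_0,2\lambda\}\},\qquad \lambda\in[0,1].\tag{1}
$$
This equals $v_0$ at $\lambda=0$, equals $v_1$ at $\lambda=1$, and always lies between them.

**Tables.** A *table gate* of length $M$ stores $M$ bits. Given a position in binary, it returns the bit in that position. On other inputs its output is arbitrary.

**Proposition 1** (Proof in appendix). *There are a constant $c_0$ and an integer $J$ with $2^J\asymp\epsilon^{-1/s}$ such that the following holds. Let $A\subset K$ be $G$-invariant and let $f\in\mathcal F^s$. Let $N_j$ be the number of dyadic cubes of side $2^{-j}$ that contain a point of $S$ within distance $\delta$ of $A$.*

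*Then a small network with table gates returns $f(x)$ to accuracy $\epsilon$ from any input $z$ satisfying $\|z-E(x)\|_\infty\le\epsilon^{c_0}$ with $x\in A$. The gates are indexed by $0\le j\le J$ and $0\le i\le\log_2N_j$. For each pair $(i,j)$ there are at most $C$ gates, each of length at most $4\cdot2^{-i}N_j$. The constants do not depend on $A$ or $f$.*

We take $c_0$ large enough that $\epsilon^{c_0}\le\delta^2$.

To implement table gates, let $Z$ be the second iterate of the tent map $t\mapsto1-|2t-1|$ on $[0,1]$. Its $b$-th iterate is $4^b$-Lipschitz, is computed by an MLP of size $O(b)$, and satisfies
$$
Z^b(t)=\sum_{0\le i<4^b/2}\bigl(1-|4^bt-2i-1|\bigr)_+.\tag{2}
$$

**Lemma 2.** *Let $R,q,b,\ell$ be positive integers with $Rqb\le\epsilon^{-C}$, and fix a string of at most $Rqb$ bits. The $\ell$ bits starting at a given position can be read using a small network, $q-1$ calls to $Z^b$, and $C(R+q+b+\ell)$ further parameters in $[-4,4]$. This last constant is absolute. Sufficiently accurate approximate calls also suffice.*

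*Proof.* Pad the string with zeros. A small network writes the position as $(\rho q+i)b+j$, with $\rho<R$, $i<q$ and $j<b$.

The map $Z$ sends each of $[0,1/4]$ and $[3/4,1]$ onto $[0,1]$. Taking successive preimages, we find $w_\rho\in[0,1]$ with the following property: for $0\le u<qb+\ell$, the iterate $Z^u(w_\rho)$ lies in the first interval if bit $\rho qb+u$ is zero, and in the second otherwise.

Starting from an integer $v\ge0$, repeated application of $t\mapsto(t-1)_+$ produces the indicators $\beta_u=\mathbf 1[u\le v]$ at constant cost each. With $v=\rho$ we obtain
$$w_\rho=w_0+\sum_{0<u<R}(w_u-w_{u-1})\beta_u.$$
For $t,t'\in[0,1]$ and a bit $\beta$, the expression $(t-\beta)_++(t'+\beta-1)_+$ selects $t$ or $t'$ according to $\beta$. We can therefore apply $Z^b$ exactly $i$ times using $q-1$ conditional calls. We then apply $Z$ exactly $j$ times using $b-1$ conditional steps.

The desired bits are $\operatorname{clip}(4t-3/2)$, evaluated at the current iterate and the next $\ell-1$ iterates. This tolerates an error of $1/8$. If approximate calls are clipped to $[0,1]$, the final error tends to zero with their error. ∎

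Taking $q=1$ and $R=b=\lceil\sqrt M\rceil$ recovers the usual cost $O(\sqrt M)$ of a table without pooling.

**Counting.** We use Warren's bounds in the following form (Warren, 1968; Goldberg and Jerrum, 1995). A family of $M$ polynomials of degree at most $\Delta$ in $p$ variables has at most $(CM\Delta)^p$ sign vectors. The complement of the zero set of one nonzero such polynomial has at most $(C\Delta)^p$ connected components. Both constants are absolute.

## 3 Approximation Rates for Continuous Groups

In this section $K$ is the unit ball.

**Theorem 3.** *Let $G\le O(N)$ be a closed subgroup of positive dimension, and let $s>0$. There is a constant $k_0$ such that, for every $k\in[k_0,\infty]$, the optimal size on $\mathcal F^s$ of $G$-networks using only max pooling, with at most $k$ pooling units, satisfies*
$$
P(\epsilon,k)\asymp k^{-1/2}\epsilon^{-D/2s}+\epsilon^{-D/3s}+\epsilon^{-D_0/2s}.\tag{3}
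$$
*The constants are independent of $k$ and $\epsilon$. The same upper bound holds using only average pooling. In contrast, MLPs require size at least $c\,\epsilon^{-D/2s}$.*

Each $G^0$-orbit lies in a translate of a sphere in $V_0^\perp$, so $D\ge D_0+1$. Thus $G$-networks improve the MLP exponent exactly when $G$ is infinite. Before proving the theorem, we record the case of point clouds.

**Corollary 4.** *Let $d\ge2$ and $n\ge d+1$. Consider $s$-smooth functions of $n$ points in $\mathbb R^d$ that are invariant to permutations and rigid motions, on clouds whose centered Frobenius norm is at most one. The optimal size of max pooling $O(d)\times S_n$-networks, applied to the centered cloud, has order*
$$\epsilon^{-(nd-\dim E(d))/3s}.$$

*Proof.* Apply Theorem 3 to the $(n-1)d$-dimensional space of centered clouds. Only the zero cloud is fixed by $SO(d)$, so $D_0=0$. A generic centered cloud has rank $d$, so $D=(n-1)d-\dim O(d)=nd-\dim E(d)$. ∎

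### 3.1 Reusing a Subnetwork by Pooling

**Lemma 5** (Max pooling). *Let $\varphi:[0,1]\to\mathbb R$ be computed by an MLP of size $p$. After a one-time preparation of size $O(p)$, a $G$-network can apply $\varphi$ to any invariant value $t\in[0,1]$ using $O(1)$ parameters and one max pooling. The result is exact whenever $\operatorname{dist}(x,V_0)\ge\delta$.*

*Proof.* Let $e_i$ range over an orthonormal basis of $V_0^\perp$ and its negatives. The preparation computes
$$U_i(g)=\operatorname{clip}\bigl(\sqrt N\,\langle e_i,g^{-1}x\rangle/\delta\bigr)\quad\text{and}\quad\varphi(U_i(g)).$$
Some $i$ satisfies $\langle e_i,x\rangle\ge\delta/\sqrt N$. The average of $g^{-1}x$ over $G^0$ lies in $V_0$, so $\langle e_i,g^{-1}x\rangle$ has mean zero on $G^0$. Since $G^0$ is connected, this $U_i$ takes every value in $[0,1]$.

If $L$ is a Lipschitz constant of $\varphi$, then, as in McShane's extension formula,
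$$
\varphi(t)=\max_{g\in G}\max_i\bigl[\varphi(U_i(g))-L\,|U_i(g)-t|\bigr].\tag{4}
$$
Indeed, every term is at most $\varphi(t)$, and equality holds where $U_i(g)=t$. ∎

For averages we need a feature whose distribution is almost independent of $x$. A rotating plane provides one.

**Lemma 6** (Average pooling). *After a preparation of size $O(b)$, a $G$-network can apply $Z^b$ to any invariant $t\in[0,1]$ using $O(1)$ parameters and $O(1)$ average poolings. Any prescribed accuracy can be attained, uniformly over $x\in K$ with $\operatorname{dist}(x,V_0)\ge\delta$, without increasing the size.*

*Proof.* Choose a maximal torus $T\subset G^0$, and a circle in $T$ on which every nontrivial weight of $\mathbb R^N$ remains nontrivial. Identify the orthogonal complement of the $T$-fixed space with $\mathbb C^{N'}$, so that the circle rotates each coordinate at a nonzero integer speed. Let $z_j(g)$ be these coordinates of $g^{-1}x$.

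Fix a component $B$ of $G$, with normalized Haar measure, and put $a_j=\max_B|z_j|$. We need three observations.

1. We have $\max_ja_j\ge c\delta$. Indeed, $\max_ja_j$ is a seminorm in $x$ that vanishes on $V_0$. If it vanishes at $x$, then $T$ fixes the entire $G^0$-orbit of some $x'\in Gx$. The conjugates of $T$ cover $G^0$, so $x'\in V_0$ and hence $x\in V_0$.

2. For each $\eta>0$ there is $\xi\in(0,1)$, independent of $x$, such that $|z_j|\ge\xi a_j$ outside a set of measure $\eta$. The functions $z_j$ lie in a fixed finite-dimensional space of analytic functions on $B$. Each nonzero member vanishes only on a null set, so the claim follows from compactness of the unit sphere of this space.

3. If $a_j>0$, then $\arg z_j$ is exactly uniform on $B$, by invariance of Haar measure under right translation by the circle.

The nonzero coordinates depend on $x$ and $B$, so we combine them as $z=\sum_j\gamma^jz_j$. Call $\gamma$ *good* for $x$ if, on every component, any two nonzero numbers $\gamma^ja_j$ differ by a factor of at least $1/(\xi\eta)$.

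Among the candidates $\gamma=(\xi\eta)^3,(\xi\eta)^6,\dots$, each component and pair of indices excludes at most one. Hence, for every $x$, a majority of the first $2N^2|G/G^0|+1$ candidates are good.

Suppose $\gamma$ is good, and let $j$ maximize $\gamma^ja_j$ on $B$. Outside a set of measure $\eta$,
$$|z-\gamma^jz_j|\le N\eta\,|\gamma^jz_j|.$$
For small $\eta$, it follows that $\arg z$ is within $O(\eta)$ of a uniform angle there. By observations 1 and 2, $|z|$ is also bounded below there, independently of $x$.

Divide the plane into $2^{2b-1}$ equal sectors. An MLP of size $O(b)$ finds the sector number $I$ by bisection. At step $u$ it tests whether the current angle exceeds $2\pi/2^u$, and if so rotates back by that angle. Each test is the sign of a linear function. With steep enough ramps, the computation is exact when $|z|$ obeys the lower bound and $\arg z$ is at least $\eta$ from every sector boundary.

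Thus $I(g)$ agrees with a uniformly distributed sector number outside a set of measure $O(4^b\eta)$. By (2),
$$
\left|Z^b(t)-\frac{4^b}{2}\int_G\bigl(1-|4^bt-2I(g)-1|\bigr)_+\,dg\right|\le C16^b\eta .
$$
The preparation computes $I$ for every candidate $\gamma$. Each call returns the median of the resulting estimates. The choice of $\eta$ affects only the values of the weights. ∎

### 3.2 Proof of the Upper Bound

Include $\operatorname{dist}(x,V_0)^2$ as the first coordinate of $E$. Approximate $E$ on $K$ by a small network, apply it to $g^{-1}x$, and pool each coordinate. With either kind of pooling, we obtain an invariant vector $z$ with $\|z-E(x)\|_\infty\le\epsilon^{c_0}$.

We apply Proposition 1 to the two sets
$$A_0=\{x\in K:\operatorname{dist}(x,V_0)\le2\delta\},\qquad A_1=\{x\in K:\operatorname{dist}(x,V_0)\ge\delta\}.$$
Combine the results by (1), with $\lambda=\operatorname{clip}(z_1/\delta^2-2)$. If $\lambda>0$ then $x\in A_1$, and if $\lambda<1$ then $x\in A_0$. The error is therefore at most $\epsilon$ on all of $K$. It remains to implement the table gates.

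For $A_0$ we have $N_j\le C2^{jD_0}$, since $\delta\le2^{-J}$. Lemma 2 with $q=1$ implements all its tables with $O(\epsilon^{-D_0/2s})$ parameters, in addition to a small network.

For $A_1$ we have $N_j\le C2^{jD}$. Put $H=\epsilon^{-D/s}$ and $u=i+(J-j)D$. A table indexed by $(i,j)$ then has length $M\le CH2^{-u}$. For a small constant $c_1$, choose
$$
q=\left\lceil\min\{c_1k2^{-u/2},\,M^{1/3}\}\right\rceil,\qquad R=b=\left\lceil\sqrt{M/q}\right\rceil .
$$
By Lemma 2 and either Lemma 5 or Lemma 6, this table costs a small network and at most
$$C\bigl(2^{-u/4}\sqrt{H/k}+2^{-u/3}H^{1/3}\bigr)$$
further parameters. It uses at most $C(q-1)\le Cc_1k2^{-u/2}$ poolings.

Both bounds are summable over $(i,j)$. The total number of poolings is at most $m+Cc_1k$, which is at most $k$ when $c_1$ is small and $k\ge k_0:=2m$. The small networks have total size $o(H^{1/3})$. This proves the upper bound in (3). ∎

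**Remark.** Each table above can be laid out with constant width. Writing the whole construction in layers without skip connections, and counting every matrix entry, therefore costs only a power of $\log(1/\epsilon)$. The exponent does not depend on the counting convention.

### 3.3 Proof of the Lower Bound

A $G$-network evaluates infinitely many ReLUs, so its activation patterns cannot be counted as for an MLP. We use the fact that each maximum is determined by the pattern at a single maximizer.

**Lemma 7.** *Fix an architecture $\psi_\theta$ of size $P$ whose pooling units are $k$ max poolings, and fix inputs $x_1,\dots,x_M$. The vector $(\operatorname{sign}\psi_\theta(x_i))_{i\le M}$ takes at most $(M2^{C(k+1)P})^P$ values in $\{-1,1\}^M$.*

*Proof.* **Step 1: a fixed list of polynomials.** Let $u$ consist of a point $x$ and the coefficients of affine functions $l_0,\dots,l_N$ on $\mathbb R^N$. Let $\operatorname{Val}(u)$ be the set of local maximum values of $l_0$ on
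$$\{y:E(y)=E(x),\ l_1(y)=\dots=l_N(y)=0\}.$$
This set of values is countable, because each is the maximum over some ball with rational center and radius. It is also semialgebraic, and hence finite.

By quantifier elimination, the relation $t\in\operatorname{Val}(u)$ is determined by the signs of a fixed finite list of polynomials $\Psi(u,t)$. If $t\in\operatorname{Val}(u)$, some member of the list satisfies
$$\Psi(u,t)=0,\qquad\Psi(u,\cdot)\not\equiv0.\tag{5}$$
Otherwise all the signs would be constant near $t$, and $\operatorname{Val}(u)$ would contain an interval.

**Step 2: equations for the pooled values.** Fix $x$ and $\theta\in\mathbb R^p$, where $p\le P$. Let $a_1,\dots,a_k$ be the pooled values in order, and let $a_{k+1}$ be the output.

The $i$-th pooling maximizes a function $h(y)$ over the orbit of $x$. Choose a maximizer $y^*$, and record the sign of every earlier ReLU input at $y^*$. Replace each of these ReLUs by the identity if its sign is positive, and by zero otherwise. Then $h$ and all the ReLU inputs become affine functions of $y$. Their coefficients are polynomials of degree at most $P+1$ in $(\theta,a_1,\dots,a_{i-1})$.

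Let $W$ be the affine subspace on which the functions with recorded sign zero vanish. At most $N$ of them suffice to define $W$. By induction along the network, the modified and original networks agree near $y^*$ within $W$. Therefore $a_i\in\operatorname{Val}(u)$, where $u$ consists of $x$, the modified $h$, and the functions defining $W$, padded with zeros.

For the given $x$, there are at most $3^P(P+1)^N$ possible polynomial formulas for $u$. Similarly, the output is one of at most $3^P$ polynomials in $(\theta,a_1,\dots,a_k)$. By (5), there is consequently a list of $2^{C(k+1)P}$ triangular systems
$$\Psi_i(\theta,a_1,\dots,a_i)=0,\qquad i=1,\dots,k+1,\tag{6}$$
with degrees at most $CP$ and the following property. For every $\theta$, the true vector $a$ solves one of these systems, with $\Psi_i(\theta,a_1,\dots,a_{i-1},\cdot)\not\equiv0$ for all $i$. In particular, $a$ is an isolated complex solution for that $\theta$.

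**Step 3: elimination.** By the fiber dimension theorem, each irreducible component of (6) through $(\theta,a)$ has complex dimension at most $p$. Bézout's inequality bounds the sum of the degrees of all components by $(CP)^{k+1}$. The projection to $(\theta,a_{k+1})$ of a component of dimension at most $p$ lies in a hypersurface of no larger degree. For both degree bounds, see Heintz (1983).

Multiply the equations of these hypersurfaces over all systems, and take a nonzero real or imaginary part. We obtain a nonzero real polynomial $\Phi_x$ with
$$\Phi_x(\theta,\psi_\theta(x))=0\ \text{ for all }\theta,\qquad\deg\Phi_x\le2^{C(k+1)P}.$$

**Step 4: counting.** Write $\Phi_x(\theta,t)=t^e\widetilde\Phi_x(\theta,t)$, where $Q_x(\theta):=\widetilde\Phi_x(\theta,0)$ is a nonzero polynomial. On the open set $\{\theta:\psi_\theta(x)>0\}$ we have $\widetilde\Phi_x(\theta,\psi_\theta(x))=0$. Since $\psi_\theta(x)$ is continuous in $\theta$, the polynomial $Q_x$ vanishes on the boundary of this set.

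Hence each component of $\{\prod_iQ_{x_i}\ne0\}$ carries at most one sign vector in $\{-1,1\}^M$. Each such vector occurs on an open set, and thus in some component. Warren's bound completes the proof. ∎

We now finish the proof of Theorem 3. The map $E$ is invariant and Lipschitz on $K$, and $E(K)$ has dimension $D$. We can therefore find $M\asymp r^{-D}$ points $x_i\in K$ whose orbits are more than $4r$ apart.

Given any signs, take the function equal to the $i$-th sign on the $r$-neighborhood of the $i$-th orbit, and zero elsewhere. Convolve it with a radial mollifier of radius $r$ and multiply by $cr^s$. The result belongs to $\mathcal F^s$ and takes the values $\pm cr^s$ at the points $x_i$, with the prescribed signs.

Choose $cr^s=2\epsilon$. The approximating networks must then realize all $2^M$ sign vectors. Summing Lemma 7 over architectures gives $M\le C(k+1)P^2+P\log_2M$, and hence
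$$\epsilon^{-D/s}\le C(k+1)P^2.$$
A network of size $P$ has at most $P$ pooling units, so we may replace $k$ by $\min(k,P)$. This gives the first two terms of (3).

For an MLP, the output at a fixed input is one of $2^{O(P)}$ polynomials in $\theta$, so Step 4 applies with $k=0$. This gives the MLP lower bound. The same reasoning covers an MLP composed with a fixed feature map, such as a bi-Lipschitz embedding, or averaged over a fixed frame of bounded cardinality.

Finally, suppose $D_0>0$. On $V_0$, every unit depends only on the component of $g$, so the network coincides with an MLP of size $O(P)$. The group acts on $V_0$ through a finite group, so $K\cap V_0$ contains $cr^{-D_0}$ separated orbits. Repeating the argument gives $P\ge c\,\epsilon^{-D_0/2s}$. ∎

### 3.4 Sampling the Group

In an implementation, $G$ is replaced by a finite subset $\Gamma$, and invariance is in general only approximate. The next result gives the rate as a function of the resolution.

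**Proposition 8.** *Suppose $V_0=\{0\}$. Let $\Gamma\subset G$ be $\omega$-dense in operator norm, with $|\Gamma|\le C\omega^{-\dim G}$ and $\exp(-\epsilon^{-D/3s})\le\omega\le\delta^2$. The optimal size on $\mathcal F^s$ of networks with max pooling over $\Gamma$ has order*
$$\epsilon^{-D/2s}\big/\sqrt{\log(1/\omega)}.$$

*Proof.* One of the functions $U_i$ in Lemma 5 takes an $O(\sqrt\omega)$-dense set of values on $\Gamma$. If $b\le c\log(1/\omega)$, these values meet the middle third of every dyadic interval of length $2\cdot4^{-b}$.

An MLP of size $O(b)$ maps these middle thirds to their midpoints, by extracting binary digits. Apply it to each $U_i$ and clip the result. The midpoints are exactly the peaks of $Z^b$. Since $Z^b(t)=1-4^b|t-t^*|$ for a nearest peak $t^*$, formula (4) remains exact for $\varphi=Z^b$ and $L=4^b$.

In Section 3.2, now choose $b\asymp\min\{\log(1/\omega),M^{1/3}\}$ and $R=q=\lceil\sqrt{M/b}\rceil$. The total size is $O(\sqrt{H/\log(1/\omega)}+H^{1/3})$. The first term dominates by our assumption on $\omega$.

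For the lower bound, use the $M$ inputs of Section 3.3 and process the units in order. Once the earlier signs and maximizers are fixed, the next unit requires the signs of at most $M|\Gamma|^2$ polynomials of degree at most $P+1$. Warren's bound gives at most $(CM|\Gamma|^2P)^{P(P+1)}$ output sign vectors per architecture. We may assume $P\le M$, and we obtain $M\le CP^2\log(1/\omega)$. ∎

## 4 Approximation Rates for Permutation Invariant Models

Let $N=nd$ and $0<\alpha\le1$. Let $\mathcal H$ be the class of permutation invariant functions $f:[0,1]^{d\times n}\to[-1,1]$ satisfying
$$|f(X)-f(Y)|\le\|X-Y\|_\infty^\alpha.\tag{7}$$
Composing with coordinatewise clipping extends these functions to members of $\mathcal F^\alpha$.

A *deep Sumformer* is defined like a $G$-network, except that its units are functions of $i\in\{1,\dots,n\}$, its input units are the coordinates of $x_i$, and pooling is summation over $i$. This is a stack of the layers in Segol and Lipman (2020) and Alberti et al. (2023). If no pooling unit depends on another, the model is *Deep Sets* (Zaheer et al., 2017).

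To compare constants, we need the entropy density of Hölder functions. Let $\mathcal G_L$ consist of the functions on $[0,L]^N$ that satisfy (7) and have absolute value at most one at the origin. Let $e(L)$ be the binary logarithm of the least number of uniform balls of radius one that cover $\mathcal G_L$. Kolmogorov and Tikhomirov (1959) proved that $e(L)\asymp L^N$ as $L\to\infty$. Define
$$
\kappa=\liminf_{L\to\infty}\frac{e(L)}{L^N}\in(0,\infty),\qquad
\Lambda(\epsilon)=\left(\frac{\kappa\,\epsilon^{-N/\alpha}}{n!}\right)^{1/2}.
$$

**Theorem 9.** *Let $P_{\rm MLP}$ and $P_{\rm DS}$ be the optimal sizes on $\mathcal H$ of MLPs and Deep Sets with unrestricted weights. Let $P_{\rm Sum}$ be the optimal size of deep Sumformers with weights and biases in $[-2n,2n]$. There are absolute constants $c,C>0$ such that, for all $n\ge2$, $d\ge1$, $\alpha\in(0,1]$ and $\epsilon\le\epsilon_0(n,d,\alpha)$,*
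$$
c\Lambda\le P_{\rm MLP},\,P_{\rm DS}\le C\Lambda,\qquad
\frac{c\Lambda}{\sqrt{\log n}}\le P_{\rm Sum}\le\frac{C\Lambda}{\sqrt{\log n}}.
$$

**Corollary 10.** *Under the same conditions, softmax Transformers approximate $\mathcal H$ to accuracy $\epsilon$ with at most $CP_{\rm MLP}/\sqrt{\log n}$ nonzero parameters, where $C$ is absolute.*

*Proof.* Use the Transformer blocks of Siegel et al. (2026), padding the input with zeros so that each unit has its own residual channel. Attention with zero queries and keys computes the mean over the points, and a value weight $n$ turns it into a sum. The feedforward sublayers compute the ReLU units. The number of nonzero parameters grows by an absolute factor. ∎

Throughout the proof of the theorem, $r=\epsilon^{1/\alpha}$.

### 4.1 The Entropy of the Invariant Class

Let $\operatorname{Ent}(\epsilon)$ be the binary logarithm of the covering number of $\mathcal H$ by uniform balls of radius $\epsilon$.

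**Lemma 11.** *For sufficiently small $\epsilon$, we have $\operatorname{Ent}(\epsilon)\ge\Lambda(\epsilon)^2/3$.*

*Proof.* Consider all functions on $[0,1]^N$, invariant or not, that satisfy (7) and $|f(0)|\le\epsilon$. By rescaling, their $\epsilon$-entropy is $e(1/r)\ge(\kappa-o(1))r^{-N}$. We will describe such a function, on most of the cube, by $2\,n!$ invariant functions.

Divide the cube into cubes of side $1/\nu$. Call one *regular* if the first coordinates of its $n$ points lie in distinct, nonadjacent intervals. The other cubes form a fraction $O(1/\nu)$ of the total. By the Kolmogorov–Tikhomirov bound, describing $f$ on all of them takes at most $Cr^{-N}/\nu$ bits for small $\epsilon$.

The regular cubes form $n!$ permuted copies of the set on which the first coordinates increase. Distinct copies are at $\ell_\infty$-distance at least $1/\nu$, since some pair of first coordinates must exchange order.

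Put $\tau=\nu^{-\alpha}/2$. A function on one copy that satisfies (7) and takes values in $[0,2\tau]$ still satisfies (7) when extended by symmetry to all copies. The formula $\inf_Y\{f(Y)+\|X-Y\|_\infty^\alpha\}$, truncated at one, extends it further to a member of $\mathcal H$. On each copy, this applies to both
$$f_1=\operatorname{dist}(f,4\tau\mathbb Z),\qquad f_2=\operatorname{dist}(f-\tau,4\tau\mathbb Z).$$

Specify $f$ to accuracy $\tau/4$, using a number of bits independent of $\epsilon$. At each point, this confines its value to an interval of length $\tau/2$. At least one of the two folding maps is an isometry on that interval. Hence $\epsilon$-approximations of $f_1$ and $f_2$ determine an $\epsilon$-approximation of $f$. It follows that
$$e(1/r)\le2\,n!\operatorname{Ent}(\epsilon)+Cr^{-N}/\nu+O_\nu(1).$$
Choose $\nu$ large and then $\epsilon$ small. ∎

### 4.2 Proof of the Lower Bounds

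Test the sign of $\psi(X)-t$ for all $X$ in a grid of mesh $\epsilon^{2/\alpha}$ and all $t\in\epsilon^2\mathbb Z\cap[-2,2]$. There are $M\le\epsilon^{-C}$ tests. Targets whose approximants have the same test results lie in a common ball of radius $\epsilon+2\epsilon^2$.

For a fixed MLP architecture, the results are determined by the signs of at most $M2^{P+1}$ polynomials of degree at most $P+1$. For Deep Sets, the signs of at most $Mn2^{P+1}$ such polynomials determine all activations before pooling. Given those signs, at most $M2^{P+1}$ more determine the results. Warren's bound and the count of architectures give, in both cases,
$$\operatorname{Ent}(\epsilon+2\epsilon^2)\le CP^2+O\bigl(P\log(1/\epsilon)\bigr),$$
where $C$ is absolute. Lemma 11 now gives $P\ge c\Lambda$ for small $\epsilon$, with $c$ absolute.

For a Sumformer with weights at most $2n$, a unit with $p$ parameters increases the bound on all values by a factor of at most $2n^2p$. Thus all values are at most $(4n^2)^P$. The same induction shows that changing every parameter by at most $\xi$, within the allowed range, changes the output by at most $(P+1)(4n^2)^P\xi$. Rounding the parameters therefore gives
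$$\operatorname{Ent}(\epsilon+\epsilon^2)\le CP^2\log n+O\bigl(P\log(1/\epsilon)\bigr),$$
again with $C$ absolute. This proves the remaining lower bound. ∎

### 4.3 Proof of the Upper Bounds

The constants in Proposition 1 depend on $n$, so we use it only on a set of small volume. On the rest of the cube we read a single table of length $O(\Lambda^2)$.

Fix $\eta>0$ with $(1+\eta)^{N/\alpha}\le2$. It suffices to obtain error $(1+\eta)\epsilon$, since rescaling $\epsilon$ then changes $\Lambda$ by at most $\sqrt2$.

Choose a large integer $\nu$, and a large $L$ for which $\ell:=\lceil e(L)\rceil\le2\kappa L^N$. Both are independent of $\epsilon$. Cover $\mathcal G_L$ by $2^\ell$ balls of radius one. Each center can be taken continuous, by using the midpoint of the supremum and infimum of the functions it covers. Approximating these centers gives fixed MLPs $g_1,\dots,g_{2^\ell}$ that cover $\mathcal G_L$ with radius $1+\eta$.

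Let $I_1,\dots,I_\nu$ divide $[0,1]$ into equal intervals. Divide the cube into blocks of side
$$h=\frac{1}{\nu\lceil1/(\nu Lr)\rceil}=(1-o(1))Lr.$$

**The exceptional set.** Let $A$ consist of the clouds for which some coordinate is within $2r$ of $h\mathbb Z$, or two first coordinates lie in the same $I_j$. Apply Proposition 1 to $A$. For $E$, take the power sums $\sum_ix_i^\beta$ with $|\beta|\le n$. These separate orbits, and a small network followed by one round of pooling approximates them.

Since $2^{-J}\asymp r$, counting the dyadic cubes near $A$ gives
$$N_j\le C2^{jN}\bigl(\nu^{-1}+2^{J-j}L^{-1}\bigr).$$
Implement the tables without pooling. As $N\ge2$, their total size is at most
$$C\sum_{j\le J}\sqrt{N_j}\le Cr^{-N/2}\bigl(\nu^{-1/2}+L^{-1/2}\bigr),$$
apart from a small network. Here $C$ is independent of $\nu$ and $L$. We choose these large enough that the size is at most $\Lambda/\sqrt{\log n}$. Call the resulting approximation $v_0$.

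**Sorting.** Let $\chi_j$ be a trapezoid that vanishes outside $I_j$ and equals one on the points of $I_j$ at distance at least $r$ from its ends. In the first round of pooling, also compute
$$o_j=\sum_i\chi_j(x_{i,1}),\qquad\sum_i\min\{\chi_j(x_{i,1}),x_i\},\qquad \pi=\sum_{i,a}\bigl(2-\operatorname{dist}(x_{i,a},h\mathbb Z)/r\bigr)_+,$$
where the minimum is taken coordinatewise. Set
$$\lambda=\Bigl(1-\pi-\sum_j(o_j-1)_+\Bigr)_+.$$
If $\lambda<1$, then $X\in A$. By (1), it remains to construct an approximation $v_1$ that is valid when $\lambda>0$.

In that case every coordinate is more than $r$ from $h\mathbb Z$, and each $I_j$ contains at most one first coordinate. The pooled quantities record which intervals are occupied and the point in each. A network of constant size therefore recovers the cloud $X^*$ sorted by first coordinate. Each point can also compute its own rank in $\{0,\dots,n-1\}$, as
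$$\operatorname{rank}(i)=\sum_j\min\Bigl\{n\chi_j(x_{i,1}),\sum_{j'<j}o_{j'}\Bigr\}.$$

**The main table.** The number of blocks that can contain $X^*$ is
$$\binom{\nu}{n}(\nu h)^{-n}h^{-(N-n)}\le h^{-N}/n!.$$
Number them first by the occupied intervals and then lexicographically. A small network computes the number of the block containing $X^*$, and its lower corner $Y$.

Since $Y\in A$, a second copy of $v_0$, applied as an MLP to $Y$, approximates $f(Y)$ to accuracy $\epsilon$. Hence the function
$$y\longmapsto\bigl(f(Y+ry)-v_0(Y)\bigr)/\epsilon$$
belongs to $\mathcal G_L$, and is within $1+\eta$ of some $g_{\iota(Y)}$. Store the $\ell$-bit indices $\iota(Y)$ consecutively. The resulting table has length
$$M\le\ell h^{-N}/n!\le(2+o(1))\Lambda^2.$$
After reading $\iota(Y)$, a small network computes
$$v_1=v_0(Y)+\epsilon\,g_{\iota(Y)}\bigl((X^*-Y)/r\bigr).$$
This is within $(1+\eta)\epsilon$ of $f(X^*)=f(X)$.

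**Reading the table.** Lemma 2 with $q=1$ reads $\iota(Y)$ at cost $C\sqrt M+o(\Lambda)$, with $C$ absolute. This gives a Deep Sets model of size $C\Lambda$. Its part before pooling is small, so copying that part $n$ times gives an MLP of size $C\Lambda$ as well.

For a deep Sumformer, put $b=\lfloor\log_4(2n)\rfloor$. By (2),
$$Z^b(t)=\sum_{i=1}^n\bigl(1-|4^bt-2\operatorname{rank}(i)-1|\bigr)_+,\qquad t\in[0,1],$$
because points of rank at least $4^b/2$ contribute zero. A call to $Z^b$ thus costs one pooling and an absolute number of parameters, all bounded by $2n$. Lemma 2 with $R=q=\lceil\sqrt{M/b}\rceil$ gives total size $C\Lambda/\sqrt{\log n}$. All other weights lie in $[-2n,2n]$ as well. This completes the proof of Theorem 9. ∎

## References

- S. Alberti, N. Dern, L. Thesing and G. Kutyniok. Sumformer: Universal approximation for efficient transformers. *TAG-ML*, 2023.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
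- D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 1983.
- P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 1998.
- A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- I. Müller, P. Sanders, R. Schulze and W. Zhou. Retrieval and perfect hashing using fingerprinting. *SEA*, 2014.
- S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
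- T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
- P. Petersen and A. Sepliarskaia. VC dimensions of group convolutional neural networks. arXiv:2212.09507, 2022.
- N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR*, 2020.
- A. Sepliarskaia, S. Langer and J. Schmidt-Hieber. On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800, 2024.
- J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
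- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
- D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep Sets. *NeurIPS*, 2017.
- S. Zhang, J. Lu and H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.
- A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## Appendix A. Proofs

*Proof of Proposition 1.* The network rounds $z$, finds a representative of a nearby orbit, and reconstructs a local polynomial approximation of $f$ there.

**Rounding.** Let $\zeta$ be a power of two with $\epsilon^{c_0}/2<\zeta\le\epsilon^{c_0}$. Consider the $2m+1$ grids
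$$\zeta\Bigl(\mathbb Z+\frac{i}{2m+1}\Bigr),\qquad i=0,\dots,2m.$$
Each coordinate of $z$ is closer than $\zeta/(4m+2)$ to at most one of them. For at least $m+1$ grids, a small network therefore rounds all coordinates exactly, producing the binary description of a rational vector $\tilde z$.

We run the remaining construction once for each grid and take the median. If a majority of the outputs are accurate, so is their median. We may thus assume that the rounding is exact.

**Finding a representative.** By semialgebraic choice, there is a fixed semialgebraic map $\sigma:\mathbb R^m\to S$ such that $E(\sigma(w))$ is a nearest point of $E(K)$ to $w$. Put $y=\sigma(\tilde z)$. Then
$$\|E(y)-E(x)\|\le2\|\tilde z-E(x)\|\le C\epsilon^{c_0}.$$
For large $c_0$, the Łojasiewicz inequality gives $d_G(x,y)\le\delta$. Thus $y$ is within $\delta$ of $A$, and $|f(y)-f(x)|=O(\epsilon^2)$.

The relation $\sigma_i(w)\ge t$ is a Boolean combination of sign conditions on fixed polynomials. At our rational inputs, their monomials can be computed exactly by arithmetic on $O(\log(1/\epsilon))$-bit integers. Each sign condition is then determined by linear threshold functions of the resulting bits.

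Every threshold function of $p$ bits has integer weights of magnitude $2^{O(p\log p)}$ (Muroga, 1971), so a small network evaluates these conditions. Binary search now gives $O(\log(1/\epsilon))$ exact digits of each coordinate of $y$.

**Local polynomials.** We use the multiscale coding idea of Kolmogorov and Tikhomirov. For a half-open dyadic cube $Q$ of side $2^{-j}$ with lower corner $y_Q$, round the Taylor polynomial of $f$ to the form
$$p_Q(w)=2^{-\lceil js\rceil}\sum_{|\beta|<s}c_{Q,\beta}\bigl(2^j(w-y_Q)\bigr)^\beta,\qquad c_{Q,\beta}\in\mathbb Z.$$
Then $|f-p_Q|\le C2^{-js}$ on $Q$, and the coefficients have $O(j+1)$ bits.

Rewrite the polynomial of the parent cube in this basis, using the zero polynomial when $j=0$. It also approximates $f$ on $Q$ to accuracy $C2^{-js}$. By equivalence of norms on polynomials of fixed degree, its rounded coefficients differ from the $c_{Q,\beta}$ by bounded integers. A record of $O(1)$ bits therefore determines $p_Q$ from its parent, by integer arithmetic.

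Given the records of the cubes containing $y$ at levels $0,\dots,J$, a small network computes the last polynomial. It evaluates this polynomial at a truncation of $y$ that lies in the same cube and within $\delta$ of $y$. The total error is $C2^{-Js}+O(\epsilon^2)$. This is at most $\epsilon$ for a suitable $J$ with $2^J\asymp\epsilon^{-1/s}$.

**Storing the records.** At level $j$ there are $N_j$ relevant cubes, each named by a string of $O(J)$ bits. We store their records by repeated hashing, as in Müller et al. (2014).

Suppose $M$ names remain. Apply a random linear map over $\mathbb F_2$ into a set of between $2M$ and $4M$ addresses. Each name collides with another with probability less than $1/2$, so we can fix a map for which at most half of the names collide. At each address, store a flag saying whether exactly one name arrived and, if so, the record of that name. Repeat with the names that collided.

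To retrieve a record, evaluate all the hash maps and use the first round whose flag is set. A relevant name remains in the process until that round, so the record found there is its own.

Round $i$ involves at most $2^{-i}N_j$ names. It therefore uses $O(1)$ table gates of length at most $4\cdot2^{-i}N_j$, and the process ends by round $\log_2N_j$. All hashing and selection is done by Boolean circuits of size polynomial in $J$. ∎
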